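\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,geometry,enumerate,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Limits of Finite Convergence of the Circumcentered-Reflection Method:\\ Divergence, Cycles and Slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
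Liao proved that the Circumcentered-Reflection Method (CRM) needs at most three steps on two closed convex cones in $\R^2$, and stated that it converges finitely on any two intersecting polyhedral sets in $\R^2$. We show that the second statement is false, and that the failure is widespread. Our first main theorem concerns compact convex sets $A,B\subseteq\R^n$, $n\ge2$, with $0\in\inte(A-B)$. Suppose no normal cone of $A-B$ contains two orthogonal unit vectors, as happens when one set is a smooth convex body. Then, from \emph{every} starting point outside an explicit bounded set, CRM diverges exponentially or becomes undefined. Without the condition on normal cones, we prove a sharp lower bound on the number of steps that is linear in the initial distance. Our second main theorem identifies the closed convex sets $S$ for which every well-defined CRM sequence converges, whichever closed convex set meeting $S$ is taken as the other set. For either order of the reflections, these are exactly the slabs, including half-spaces, hyperplanes and $\R^n$. Any other $S$ produces a cycle of period two with a suitable intersection of two half-spaces. We end with two planar cones for which arbitrarily small translations create an attracting cycle.
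\end{abstract}

\section{Introduction}

The convex feasibility problem for two closed convex sets $A,B\subseteq\R^n$ asks for a point of $A\cap B$. The Circumcentered-Reflection Method (CRM) of Behling, Bello-Cruz and Santos \cite{BCS2018} reflects the current point in $A$, reflects the result in $B$, and moves to the circumcenter of the three points. It converges for two intersecting affine subspaces \cite{BCS2018}. It also converges when $B$ is an affine subspace that meets $A$ and contains the starting point \cite{BCS2021}. For general sets, its inventors noted that it may be undefined or diverge. Arag\'on Artacho, Campoy and Tam displayed a divergent sequence for two discs \cite[Figure 10]{ACT}, and the existence of circumcenters is studied in \cite{BOW}. These difficulties led to the product-space method \cite{BCS2021} and the centralized method \cite{BBIS}, which converge globally but are different iterations.

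Finite convergence has been studied for special sets. Ouyang \cite{Ouyang} treated hyperplanes and half-spaces. Liao \cite[Theorem 6]{Liao} proved that three steps suffice for two closed convex cones in $\R^2$. In \cite[Theorem 9 and Corollaries 10, 11]{Liao}, finite convergence from every starting point is then stated for any two intersecting polyhedral sets in $\R^2$, and for their sums with a common subspace. The proof takes global convergence from \cite[Theorem 3]{BCS2021}, which concerns the product-space method rather than CRM in the plane.

In this paper, we show that these three statements fail, and we prove the following results in every dimension $n\geq 2$.
\begin{enumerate}[(i)]
\item Let $A,B$ be compact and convex with $0\in\inte(A-B)$. The number of steps needed to reach $A\cap B$ is at least linear in the initial distance, and the bound is attained (Theorem~\ref{thm:linear} and Example~\ref{ex:sharp}). If, in addition, no normal cone of $A-B$ contains two orthogonal unit vectors, then every sufficiently distant starting point leads to exponential divergence or to an undefined step (Theorem~\ref{thm:escape}). This covers any two ellipsoids whose interiors meet, two coinciding equilateral triangles in $\R^2$, and an open dense set of intersecting compact convex pairs.
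\item A closed convex set guarantees convergence of all well-defined CRM sequences, against every closed convex set that it meets, if and only if it is a slab (Theorem~\ref{thm:main}). In the plane, finite convergence holds for a slab and a polyhedral set meeting it, provided the first three steps are defined (Corollary~\ref{cor:finite}).
\end{enumerate}
To our knowledge, earlier divergence results for two intersecting convex sets concern individual examples, and no converse to the convergence theorems of the kind in (ii) was known.

Section~\ref{sec:pre} fixes notation and recalls two known theorems. Section~\ref{sec:div} treats compact sets, and Section~\ref{sec:slab} treats slabs. Section~\ref{sec:cyc} constructs cycles for all other sets, and closes with an example showing that Liao's three-step theorem needs the cones to have exactly the same apex.

\section{Preliminaries}\label{sec:pre}

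\subsection{Notations and auxiliary results}

Throughout, $n\ge2$, and $A,B,S$ are nonempty closed convex subsets of $\R^n$. We write $B_r(x)$ for a closed ball, $d_S$ for the distance to $S$, $P_S$ for the projection and $R_S\coloneqq2P_S-\Id$ for the reflection. The \textit{support function} of $S$ and its \textit{normal cone} at $p\in S$ are
\[
h_S(v)\coloneqq\sup_{w\in S}\ip wv,\qquad N_S(p)\coloneqq\{v\mid \ip{w-p}{v}\le0\text{ for all }w\in S\}.
\]
The \textit{polar cone} of a set $\Omega$ is $\Omega^\ominus\coloneqq\{v\mid\ip wv\le0\text{ for all }w\in\Omega\}$.

We use the projection theorem \cite[Theorem 3.16]{BC} freely: $p=P_S(x)$ if and only if $p\in S$ and $x-p\in N_S(p)$. It implies
\begin{equation}\label{eq:firm}
\|P_S(x)-s\|^2\le\|x-s\|^2-d_S(x)^2\qquad\text{for all }s\in S.
\end{equation}
The set of points equidistant from $x$ and $R_S(x)$ is
\[
H_S(x)\coloneqq\{w\mid\ip{w-P_S(x)}{x-P_S(x)}=0\}.
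\]
It is a supporting hyperplane of $S$ if $x\notin S$, and it is $\R^n$ otherwise.

\begin{definition}
A \textit{slab} is a set $\{x\mid\ip xe\in I\}$, where $e$ is a unit vector and $I$ is a nonempty closed interval, possibly unbounded or a single point. A \textit{wedge} is an intersection of two closed half-spaces. A closed convex set is \textit{blunt} if none of its normal cones contains two orthogonal unit vectors.
\end{definition}

Smooth convex bodies are blunt. A convex polygon in $\R^2$ is blunt exactly when all its interior angles are obtuse.

\subsection{Circumcentered-reflection method (CRM)}

For an ordered pair $(A,B)$ and a point $x$, we write
\[
p=P_A(x),\quad y=R_A(x),\quad q=P_B(y),\quad z=R_B(y).
\]
The same letters with a prime or a subscript refer to $x'$ or $x_j$. The set of points equidistant from $x,y,z$ is
\[
E(x)\coloneqq H_A(x)\cap H_B(y).
\]

\begin{definition}
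The \textit{circumcentered-reflection operator} $C_T$ maps $x$ to the point of $E(x)\cap\aff\{x,y,z\}$. If there is no such point, that is, if $x,y,z$ are distinct and collinear, we say that CRM \textit{breaks down} at $x$. A \textit{CRM sequence} is given by $x_{j+1}=C_T(x_j)$ and is infinite unless a breakdown occurs. It \textit{converges finitely} if some $x_j$ lies in $A\cap B$. A \textit{two-cycle} is a pair of distinct points exchanged by $C_T$.
\end{definition}

The fixed points of $C_T$ are the points of $A\cap B$, so a two-cycle contains no feasible point. The following description is standard; compare \cite[Lemma 3]{BCS2021} and \cite[Lemma 2.3]{BBIS}.

\begin{lemma}\label{lem:step}
The point $C_T(x)$ exists if and only if $E(x)\ne\varnothing$, and then $C_T(x)=P_{E(x)}(p)$. In particular, $C_T(x)=P_B(x)$ if $x\in A$, and $C_T(x)=p$ if $y\in B$.
\end{lemma}
\begin{proof}
Let $V=\spn\{x-y,y-z\}$. Then $\aff\{x,y,z\}=p+V$, and $E(x)$ is empty or a translate of $V^\perp$. In the latter case the two sets meet exactly at $P_{E(x)}(p)$.
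\end{proof}

We will use two known convergence results.

\begin{theorem}[{\cite[Theorem 1]{BCS2021}}]\label{thm:BCS}
Let $U$ be an affine subspace that meets $A$. Every CRM sequence for $(A,U)$ with $x_0\in U$ is infinite, stays in $U$, and converges to a point of $A\cap U$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 6]{Liao}}]\label{thm:Liao}
For two closed convex cones $A,B\subseteq\R^2$, every CRM sequence reaches $A\cap B$ within three steps.
\end{theorem}

\section{Divergence of CRM on compact convex sets}\label{sec:div}

In this section $A$ and $B$ are compact and $\Delta\coloneqq\diam(A\cup B)>0$. Let $K\coloneqq A-B$ and $h\coloneqq h_K$. Since $K\subseteq B_\Delta(0)$, the function $h$ is $\Delta$-Lipschitz. Define
\[
G(x)\coloneqq h(x-P_A(x)),\qquad \Phi(x)\coloneqq d_A(x)^2-d_B(R_A(x))^2 .
\]
The function $-\Phi/2$ is the Douglas--Rachford envelope of Patrinos, Stella and Bemporad \cite{PSB}, written for two indicator functions. We have $G\le\Delta\,d_A$, and $G\ge\rho\,d_A$ whenever $B_\rho(0)\subseteq K$.

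Both theorems below assume only that $x_{j+1}\in E(x_j)$. They therefore also apply to circumcenters of any larger family of points containing $x,y,z$, such as CRM for several sets of which $A$ and $B$ are the first two.

\subsection{A lower bound on the number of steps}

\begin{lemma}\label{lem:id}
Let $x\in\R^n$, $d=x-p$ and $k=p-q\in K$.
\begin{enumerate}[(i)]
\item $\Phi(x)=\max_{b\in B}\big(2\ip d{p-b}-\|p-b\|^2\big)=2\ip dk-\|k\|^2\ge2G(x)-\Delta^2$.
\item If $x'\in E(x)$ and $\tau=x'-p$, then $\ip\tau d=0$ and $\ip\tau k=\ip dk-\|k\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $y=p-d$, we have $\|d\|^2-\|y-b\|^2=2\ip d{p-b}-\|p-b\|^2$. The maximum over $b\in B$ is attained at $q$, which gives the equalities in (i). The inequality follows because $d\in N_A(p)$ implies $G(x)=\max_{b\in B}\ip d{p-b}$. For (ii), the two equations defining $E(x)$ read $\ip\tau d=0$ and $\ip{\tau+k}{k-d}=0$.
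\end{proof}

\begin{theorem}\label{thm:linear}
Let $A,B$ be compact convex sets, and let $x_{j+1}\in E(x_j)$ for $0\le j<N$. Then $\Phi(x_N)\ge\Phi(x_0)-2N\Delta^2$. In particular, if $x_N\in A\cap B$, then
\begin{equation}\label{eq:linear}
N\ge\frac{G(x_0)}{\Delta^2}-\frac12 .
\end{equation}
If $B_\rho(0)\subseteq A-B$, the right-hand side is at least $\rho\,d_A(x_0)/\Delta^2-1/2$.
\end{theorem}
\begin{proof}
Let $x'\in E(x)$ and $v=p'-p$. Then $d'\coloneqq x'-p'=\tau-v$, and $\ip{d'}v\ge0$ by the projection theorem. Apply Lemma~\ref{lem:id}(i) at $x'$ with $b=q$, and then Lemma~\ref{lem:id}(ii):
\begin{align*}
\Phi(x')&\ge2\ip{d'}{k+v}-\|k+v\|^2\ge2\ip{\tau-v}k-\|k+v\|^2\\
&=\Phi(x)-2\|k+v\|^2+\|v\|^2 .
\end{align*}
As $k+v=p'-q\in K$, we get $\Phi(x')\ge\Phi(x)-2\Delta^2$. Inequality \eqref{eq:linear} follows from Lemma~\ref{lem:id}(i), since $\Phi=0$ on $A\cap B$.
\end{proof}

\begin{example}\label{ex:sharp}
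Let $A=[-1,0]^2$ and let $B$ be its diagonal from $(-1,-1)$ to $0$. Then $0\in\inte(A-B)$. For every integer $m\geq1$, CRM started at $x_0=(2m,0)$ takes exactly $m$ steps, the least number allowed by \eqref{eq:linear}.
\end{example}
\begin{proof}
For $x=(a,0)$ with $a\ge2$ we have $y=(-a,0)$, $q=(-1,-1)$ and $z=(a-2,-2)$. Hence $C_T(a,0)=(0,a-2)$, and by symmetry $C_T(0,a)=(a-2,0)$. Thus $x_m=0$. Since $G(x_0)=2m$ and $\Delta^2=2$, the bound \eqref{eq:linear} reads $N\ge m-1/2$.
\end{proof}

\subsection{Exponential divergence}

By Lemma~\ref{lem:id}(ii), each step turns the vector $d$ through a right angle. The following constant measures how much $h$ must gain in such a turn:
\[
\eta\coloneqq\min\{h(u)+h(w)-h(u+w)\mid \|u\|=\|w\|=1,\ \ip uw=0\}.
\]

\begin{lemma}\label{lem:eta}
We have $0\le\eta\le\Delta$, and $\eta>0$ if and only if $K$ is blunt. If $A$ or $B$ is blunt, then so is $K$.
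\end{lemma}
\begin{proof}
We have $h(u+w)\le h(u)+h(w)$, with equality exactly when some point of $K$ maximizes both $\ip\cdot u$ and $\ip\cdot w$. This proves $\eta\ge0$ and the equivalence. Next, let $k\in K$ have maximal norm, let $u=k/\|k\|$, and let $w\perp u$ be a unit vector. Then $h(u)=\ip k{u+w}\le h(u+w)$, so $\eta\le h(w)\le\Delta$. Finally, $N_K(a-b)\subseteq N_A(a)\cap(-N_B(b))$ for $a\in A$ and $b\in B$.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{thm:escape}
Let $A,B\subseteq\R^n$ be compact convex sets such that $A-B$ is blunt, and let $M\coloneqq4\Delta^3/\eta$. Every finite or infinite sequence with $x_{j+1}\in E(x_j)$ and $G(x_0)>M$ satisfies
\begin{equation}\label{eq:escape}
\Delta\,d_A(x_j)\ \ge\ G(x_j)\ \ge\ M+\Big(1+\frac\eta\Delta\Big)^j\big(G(x_0)-M\big).
\end{equation}
In particular, if $B_\rho(0)\subseteq A-B$ with $\rho>0$, then from every $x_0$ with $d_A(x_0)>4\Delta^3/(\eta\rho)$, CRM either breaks down or diverges to infinity at least exponentially fast.
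\end{theorem}
\begin{proof}
After scaling, $\Delta=1$. Let $x'\in E(x)$ and suppose $\gamma\coloneqq G(x)>4/\eta\ge4$. With $d,k,\tau$ as in Lemma~\ref{lem:id}, define the positively homogeneous function $g(\xi)\coloneqq h(\xi)-\ip k\xi$.

Lemma~\ref{lem:id}(i) gives $\ip dk\ge\gamma-\frac12+\frac12\|k\|^2$. Together with Lemma~\ref{lem:id}(ii) and $\|k\|\le1$, this yields
\[
g(d)\le\tfrac12,\qquad \|\tau\|\ge\ip\tau k\ge\gamma-1 .
\]
Also $\|d\|\ge\gamma$. The unit vectors $u=d/\|d\|$ and $w=\tau/\|\tau\|$ are orthogonal, and $\ip k{u+w}\le h(u+w)$. Hence $g(u)+g(w)\ge\eta$. Since $g(u)\le1/(2\gamma)<\eta$,
\[
g(\tau)=\|\tau\|\,g(w)\ge(\gamma-1)\Big(\eta-\frac1{2\gamma}\Big)\ge\eta\gamma-\frac32 .
\]
The vector $x'-p'$ differs from $\tau$ by $p'-p$, which has norm at most $1$. Therefore
\[
G(x')\ge h(\tau)-1=\ip k\tau+g(\tau)-1\ge(1+\eta)\gamma-4 .
\]
Equivalently, $G(x')-4/\eta\ge(1+\eta)(\gamma-4/\eta)$, and \eqref{eq:escape} follows by induction.
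\end{proof}

The hypotheses $\eta>0$ and $0\in\inte K$ are open in the Hausdorff metric. They hold once an intersecting pair $(A,B)$ is replaced by $(A+B_\varepsilon(0),B)$. Thus, for an open dense set of intersecting compact convex pairs, the set of starting points from which CRM converges is bounded.

For polygons in the plane, the theorem requires all angles of $A-B$ to be obtuse. Right angles cannot be allowed: in Example~\ref{ex:sharp}, the hexagon $A-B$ has angles $\pi/2$ and $3\pi/4$, and CRM converges finitely from arbitrarily distant points.

We next show that, for polygons, divergence rather than breakdown is the typical outcome.

\begin{corollary}\label{cor:polygons}
Let $A,B\subseteq\R^2$ be compact polyhedral sets such that $0\in\inte(A-B)$ and all angles of $A-B$ are obtuse. Then the proportion of points $x_0\in B_R(0)$ whose CRM sequence is infinite and diverges to infinity tends to $1$ as $R\to\infty$.
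\end{corollary}
\begin{proof}
If $u$ is a unit vector with $h(u)u\in K$, then $u$ points to a vertex of $K$ or is normal to an edge. Let $\Gamma$ be the finite set of all such $u$ and their rotations by multiples of $\pi/2$. Fix $\varepsilon>0$. By compactness there is $\delta>0$ such that $h(u)-\lambda\ge\delta$ whenever $\lambda u\in K$ and the unit vector $u$ is at angular distance at least $\varepsilon$ from $\Gamma$.

If CRM breaks down at $x$, then $k=\lambda u$ for some $\lambda$, where $u=d/\|d\|$. Lemma~\ref{lem:id}(i) then gives $\|d\|(h(u)-\lambda)\le\Delta^2/2$. So there is no breakdown when $\|d\|>\Delta^2/(2\delta)$ and the direction of $d$ is at least $\varepsilon$ away from $\Gamma$.

Put $d_j=x_j-p_j$. The vector $d_{j+1}$ is within $\Delta$ of a vector orthogonal to $d_j$. Its direction therefore differs from a quarter turn of the direction of $d_j$ by at most $\arcsin(\Delta/\|d_{j+1}\|)$. By \eqref{eq:escape}, if $\|x_0\|$ is large, then these errors add up to less than $\varepsilon$ and all $\|d_j\|$ exceed $\Delta^2/(2\delta)$. For large $\|x_0\|$ the directions of $x_0$ and $d_0$ also differ by less than $\varepsilon$. By induction, the sequence is infinite whenever $\|x_0\|$ is large and the direction of $x_0$ is at least $3\varepsilon$ away from $\Gamma$. It diverges by \eqref{eq:escape}, and $\varepsilon$ was arbitrary.
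\end{proof}

The corollary applies, for instance, when $A=B$ is an equilateral triangle, since $A-B$ is then a regular hexagon.

\section{Convergence of CRM on a slab and a convex set}\label{sec:slab}

In this section $F\coloneqq A\cap B\ne\varnothing$, and one of the two sets is the slab $\{x\mid\ell(x)\in I\}$, where $\ell(x)=\ip xe$. The two orders of reflection need different arguments.

\begin{proposition}\label{prop:slabB}
Let $B$ be a slab that meets $A$. If CRM does not break down at $x_0$, $x_1$ or $x_2$, then the sequence is infinite and converges to a point of $F$.
\end{proposition}
\begin{proof}
We may assume that no iterate lies in $F$. Then every iterate $x\in B$ has $y\notin B$, because otherwise $C_T(x)=p=(x+y)/2\in F$.

One of $x_1,x_2$ lies in $B$. Indeed, if $y_0\notin B$, then $x_1\in H_B(y_0)\subseteq B$. If $y_0\in B$, then $x_1\in A$ and $x_2=P_B(x_1)$.

Let $x\in B$ be an iterate for which $x'=C_T(x)$ exists. Changing the signs of $e$ and $I$ if necessary, we have $\ell(y)>\beta\coloneqq\max I$. Then $x'$ lies in the hyperplane $U\coloneqq\{\ell=\beta\}\subseteq B$. We claim that
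\begin{equation}\label{eq:side}
\ell(y')>\beta .
\end{equation}
Let $u=(x-p)/\|x-p\|$, so that $\ell(u)<0$. The vector $\tau=x'-p$ is nonzero, is orthogonal to $u$, and lies in $\spn\{u,e\}$. Hence $e=\ell(u)u+\ell(\tau)\tau/\|\tau\|^2$.

For $v=p'-p$, the projection theorem at $x$ and at $x'$ gives $\ip vu\le0$ and $\|v\|^2\le\ip v\tau$. Thus $\theta\coloneqq\ip v\tau/\|\tau\|^2\in[0,1]$, and
\[
\ell(p')=\ell(p)+\ell(u)\ip vu+\theta\,\ell(\tau)\ge(1-\theta)\ell(p)+\theta\beta .
\]
Consequently
\[
\ell(y')=2\ell(p')-\beta\ge\min\{\ell(x)+\ell(y)-\beta,\ \beta\}\ge\ell(x).
\]
Since $\ell(x)\in I$ and $\ell(y')\notin I$, this proves \eqref{eq:side}.

Now $\ell(p')>\beta$ and $F\neq\varnothing$, so $A$ meets $U$. By \eqref{eq:side}, $R_B(y')=R_U(y')$. The step from $x'$ is therefore a CRM step for $(A,U)$. It exists by Theorem~\ref{thm:BCS}, and the claim applies again with the same $U$. By induction, the sequence from $x'$ on is a CRM sequence for $(A,U)$. By Theorem~\ref{thm:BCS}, it converges to a point of $A\cap U\subseteq F$.
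\end{proof}

When the slab comes first, we show that any increase of the distance to an individual feasible point is offset by a decrease of the distance to $F$.

\begin{lemma}\label{lem:double}
Let $A$ be a slab that meets $B$. Let $t\in A$ and suppose $b\coloneqq P_B(t)\notin A$. Then $t'\coloneqq C_T(b)$ exists and lies in $A$, and one of the following holds:
\begin{enumerate}[(a)]
\item $\|t'-s\|^2\le\|t-s\|^2-d_B(t)^2$ for all $s\in F$;
\item $d_F(t')\le\frac14d_F(t)$, and $\|t'-s\|\le\|t-s\|+\frac54d_F(t)$ for all $s\in F$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a translation, a scaling and a choice of the sign of $e$, we have $P_A(b)=0$ and $b=e$. Then $R_A(b)=-e$ and $U\coloneqq H_A(b)=e^\perp\subseteq A\subseteq\{\ell\le0\}$. Using \eqref{eq:firm} twice,
\begin{equation}\label{eq:twice}
\|s\|^2+1\le\|b-s\|^2\le\|t-s\|^2-d_B(t)^2\qquad(s\in F).
\end{equation}
In particular, $d_F(t)\ge1$.

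Let $c$ be the point where $[t,b]$ meets $U$. Then $P_B(c)=e$, which means
\begin{equation}\label{eq:c}
\ip wc\le\ell(w)-1\qquad(w\in B).
\end{equation}
For $s\in F$ this gives $\ip sc<0$, so $\|c\|\le\|c-s\|$. Moreover $\|c-s\|\le\|t-s\|$, by \eqref{eq:twice} and $c\in[t,b]$. Hence $\|c\|\le d_F(t)$.

Write $q=P_B(-e)=v+\lambda e$ with $v\in U$. Testing the projection inequality for $q$ against $e\in B$ gives $\|q\|\le1$. Testing it against $s\in F$, and using $(1+\lambda)\ell(s)\le0$, gives
\begin{equation}\label{eq:v}
\ip sv\ge\|q\|^2+\lambda\qquad(s\in F).
\end{equation}
By \eqref{eq:c}, $\ip vc\le\lambda-1$. If $v=0$, then $\lambda\ge1$, contradicting \eqref{eq:v}. Thus $v\neq0$, and $E(b)=\{w\in U\mid\ip wv=\|q\|^2+\lambda\}$ is nonempty. By Lemma~\ref{lem:step},
\[
t'=\frac{\|q\|^2+\lambda}{\|v\|^2}\,v\in U\subseteq A .
\]

If $\lambda\ge0$, then \eqref{eq:v} gives $\ip s{t'}\ge\|t'\|^2$. Hence $\|t'-s\|\le\|s\|$, and (a) follows from \eqref{eq:twice}.

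If $\lambda<0$, put $\mu=-\lambda\in(0,1)$. The point $s^*\coloneqq(q+\mu e)/(1+\mu)=v/(1+\mu)$ lies in $B\cap U\subseteq F$. Since $\|v\|\|c\|\ge1+\mu$,
\[
\|t'-s^*\|=\frac{\mu\,(1-\mu^2-\|v\|^2)}{(1+\mu)\|v\|}\le\frac{\mu(1-\mu)}{\|v\|}\le\frac{\|c\|}4\le\frac{d_F(t)}4 .
\]
As $\|s^*\|\le1\le d_F(t)$, we also get $\|t'\|\le\frac54d_F(t)$. Together with $\|s\|\le\|t-s\|$, this gives (b).
\end{proof}

\begin{proposition}\label{prop:slabA}
Let $A$ be a slab that meets $B$. If CRM does not break down at $x_0$, then the sequence is infinite and converges to a point of $F$.
\end{proposition}
\begin{proof}
If $x_0\notin A$, then $x_1\in H_A(x_0)\subseteq A$. So we may assume that $x_0\in A$, and also that no iterate lies in $F$. By Lemmas~\ref{lem:step} and~\ref{lem:double}, the sequence is infinite, with $t_i\coloneqq x_{2i}\in A$ and $x_{2i+1}=P_B(t_i)$.

In both cases of Lemma~\ref{lem:double}, the quantities $d_F(t_i)$ and $\|t_i-s\|+2d_F(t_i)$, for $s\in F$, do not increase. In particular $(t_i)$ is bounded. If (b) occurs infinitely often, then $d_F(t_i)\to0$. Otherwise (a) gives $d_B(t_i)\to0$. Either way, $(t_i)$ has a cluster point $s\in F$. For this $s$, monotonicity forces $\|t_i-s\|+2d_F(t_i)\to0$. Thus $t_i\to s$ and $P_B(t_i)\to s$.
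\end{proof}

With convergence available, the localization argument of \cite{Liao} gives a corrected form of \cite[Theorem 9]{Liao}.

\begin{corollary}\label{cor:finite}
Let $A,B\subseteq\R^2$ be intersecting polyhedral sets, one of which is a slab. If CRM does not break down at $x_0$, $x_1$ or $x_2$, then it converges finitely.
\end{corollary}
\begin{proof}
The sequence converges to a point of $F$, which we take as the origin. On some ball $B_r(0)$, the sets $A,B$ coincide with closed convex cones $A^*,B^*$. Projections and reflections for closed convex sets containing $0$ do not increase the norm. Hence the operators $C_T$ for $(A,B)$ and $(A^*,B^*)$ agree on $B_r(0)$. Now apply Theorem~\ref{thm:Liao} to a tail of the sequence contained in $B_r(0)$.
\end{proof}

\section{Cycles of CRM on a wedge and a convex set}\label{sec:cyc}

We now show that no other set can replace the slab. Suppose $S$ is not a slab, and let $\Lambda$ be its lineality space. Then $S=(S\cap\Lambda^\perp)\oplus\Lambda$ and $\dim\Lambda^\perp\ge2$. A two-cycle in $\Lambda^\perp$ for $S\cap\Lambda^\perp$ and a wedge $W$ is also a two-cycle for $S$ and $W\oplus\Lambda$. So \emph{in the proofs of Propositions~\ref{prop:second} and~\ref{prop:first} we may assume that $S$ contains no line and $n\ge2$.}

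\subsection{Conjugate pairs}

For $x_1,x_2\notin S$, write $a_i=P_S(x_i)$ and $x_i=a_i+\alpha_iu_i$, with $\alpha_i>0$ and $\|u_i\|=1$. Put $c=\ip{u_1}{u_2}$.

\begin{definition}
The points $x_1,x_2\notin S$ form a \textit{conjugate pair} for $S$ if $x_2\in H_S(x_1)$, $x_1\in H_S(x_2)$ and $c>0$.
\end{definition}

For such a pair, let $L=\|x_2-x_1\|$, $f=(x_2-x_1)/L$ and $\sigma_i=\alpha_i/L$. Then
\begin{equation}\label{eq:sigma}
\ip{u_1}f=-\sigma_1,\qquad\ip{u_2}f=\sigma_2,\qquad0<\sigma_i<1 .
\end{equation}
The upper bound is strict because $u_1=-f$ or $u_2=f$ would force $c<0$. Thus neither $u_i$ is parallel to $f$.

Conversely, let $a_i\in S$ and let $u_i\in N_S(a_i)$ be unit vectors with $c=\ip{u_1}{u_2}>0$. If the numbers
\begin{equation}\label{eq:alpha}
\alpha_1=\ip{a_2-a_1}{u_2}/c,\qquad\alpha_2=\ip{a_1-a_2}{u_1}/c
\end{equation}
are positive, then the points $a_i+\alpha_iu_i$ form a conjugate pair.

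\begin{lemma}\label{lem:noncone}
Suppose $S$ contains no line and is not a translate of a cone. Then there are $a\in S$, a unit vector $u\in N_S(a)$, and a sequence of conjugate pairs along which $a_1\to a$, $u_1,u_2\to u$ and $\alpha_1,\alpha_2\to0$.
\end{lemma}
\begin{proof}
As $S$ contains no line, the domain of $h_S$ has nonempty interior $\Omega$. On $\Omega$, the function $h_S$ is continuous, the supremum defining it is attained, and the maximizers are locally bounded \cite[Sections 13, 23, 24]{Rock}. Also $S=\{w\mid\ip wv\le h_S(v)\text{ for all }v\in\Omega\}$.

If $h_S$ were affine on every segment in $\Omega$, it would be linear on $\Omega$, and $S$ would be a translate of $\Omega^\ominus$. So $h_S$ fails to be affine on some segment in $\Omega$. By continuity and $n\ge2$, we may take this segment to avoid $0$. It has a relative interior point $v$ such that $h_S$ is affine on no neighborhood of $v$ in the segment.

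Let $v_1,v_2$ approach $v$ from opposite sides along the segment. Put $u_i=v_i/\|v_i\|$, and let $a_i$ maximize $\ip\cdot{v_i}$ over $S$. Then $c\to1$, and the numbers \eqref{eq:alpha} are nonnegative. If one of them vanished, then $v_1$ and $v_2$ would have a common maximizer, and $h_S$ would be affine on $[v_1,v_2]$. Hence both are positive. Since the $a_i$ are bounded, $\alpha_1+\alpha_2=\ip{a_1-a_2}{u_1-u_2}/c\to0$. It remains to pass to a subsequence on which $a_1$ converges.
\end{proof}

\begin{lemma}\label{lem:cone}
Suppose $S$ is a closed convex cone that contains no line. Then at least one of the following holds:
\begin{enumerate}[(i)]
\item $S^\ominus$ contains two linearly independent vectors with negative inner product;
\item $S$ is an orthant with respect to some orthonormal basis;
\item $S$ has a conjugate pair.
\end{enumerate}
\end{lemma}
\begin{proof}
The cone $S^\ominus$ has nonempty interior, so an antipodal pair in it can be perturbed to a pair as in (i). Thus, if (i) fails, all inner products in $S^\ominus$ are nonnegative. Then $S^\ominus$ contains no line, and so it is the closed conic hull of its exposed rays \cite[Corollary 18.7.1]{Rock}.

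If these rays are pairwise orthogonal, (ii) holds. Otherwise two distinct exposed rays have unit generators $u_1,u_2$ with $\ip{u_1}{u_2}>0$. Let $a_i\in S^{\ominus\ominus}=S$ expose them. Then $\ip{a_i}{u_i}=0$, while $\ip{a_1}{u_2}$ and $\ip{a_2}{u_1}$ are negative. So $u_i\in N_S(a_i)$, and the numbers \eqref{eq:alpha} are positive.
\end{proof}

\subsection{Reflecting in the wedge first}

For $0<\theta<\pi/2$, let $V_\theta\coloneqq\{(s,t)\in\R^2\mid t\ge(1+|s|)\tan\theta\}$.

\begin{lemma}\label{lem:planar}
Suppose $0<2\varphi<\psi<\pi/2$ and
\begin{equation}\label{eq:angles}
2\cos(\psi-2\varphi)\cos\psi\ge1 .
\end{equation}
Then $V_\psi\subseteq\inte V_\varphi$, and $x_1=(-1,0)$, $x_2=(1,0)$ form a two-cycle for $(V_\varphi,V_\psi)$. If equality holds in \eqref{eq:angles}, both points $R_{V_\varphi}(x_i)$ project to the apex of $V_\psi$.
\end{lemma}
\begin{proof}
The inclusion is clear. Let $\omega(\theta)=(-\cos\theta,\sin\theta)$. The left edge of $V_\theta$ is $\{x_2+r\omega(\theta)\mid r\ge1/\cos\theta\}$. For $x_1=x_2+2\omega(0)$, we use $2\cos^2\varphi>1$ and \eqref{eq:angles} to obtain
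\[
p=x_2+2\cos\varphi\;\omega(\varphi),\qquad y=x_2+2\omega(2\varphi),\qquad q=x_2+2\cos(\psi-2\varphi)\,\omega(\psi).
\]
So $E(x_1)$ is the intersection of the lines containing the two left edges, which is $\{x_2\}$. The point $q$ is the apex when equality holds in \eqref{eq:angles}. The step from $x_2$ is symmetric.
\end{proof}

\begin{proposition}\label{prop:second}
If $S$ is not a slab, there is a wedge $W$ with $S\cap\inte W\ne\varnothing$ such that CRM for $(W,S)$ has a two-cycle.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:noncone} and~\ref{lem:cone}, after a translation there are three cases.

\textit{Case 1: $S$ is a cone satisfying Lemma~\ref{lem:cone}(i).} Choose $v_1,v_2\in S^\ominus$ at an angle $2\psi\in(\pi/2,2\pi/3)$. Since $2\cos^2\psi<1<2\cos\psi$, some $\varphi\in(0,\psi/2)$ gives equality in \eqref{eq:angles}. Place the configuration of Lemma~\ref{lem:planar} in $\Pi=\spn\{v_1,v_2\}$ so that $V_\psi$ has apex $0$ and outer edge normals $v_1,v_2$. The two points $R_{V_\varphi}(x_i)$ then lie in $S^\ominus$, so their projections onto $S$ and onto $V_\psi$ are all $0$. Take $W=V_\varphi\oplus\Pi^\perp$.

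\textit{Case 2: $S$ is an orthant.} On a coordinate plane $\Pi$, the map $P_S$ is the projection onto the quadrant $S\cap\Pi$, which is congruent to $V_{\pi/4}$. Apply Lemma~\ref{lem:planar} with any $\varphi\in(0,\pi/8)$, and take $W=V_\varphi\oplus\Pi^\perp$.

\textit{Case 3: $S$ has a conjugate pair $x_1,x_2$.} We perturb the pair to a two-cycle. For small $\varepsilon>0$, let $m_i=x_i-\varepsilon\alpha_iu_i$. Then
\[
\ip{m_1-a_1}{u_1}=(1-\varepsilon)\alpha_1>0,\qquad\ip{m_2-a_1}{u_1}=-\varepsilon\alpha_2c<0 .
\]
So the open segment $(m_1,m_2)$ crosses $H_S(x_1)$ at a point $\tilde x_2$. Likewise it crosses $H_S(x_2)$ at a point $\tilde x_1$. As $\varepsilon\to0$ we have $\tilde x_i\to x_i$. Hence, for small $\varepsilon$, the points $m_1,\tilde x_1,\tilde x_2,m_2$ are distinct and occur in this order on a line. The direction $\tilde f$ of this line tends to $f$, and so is parallel to neither $u_i$.

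Since $\|x_2-a_1\|^2=L^2-\alpha_1^2$, for small $\varepsilon$ we have
\[
\|\tilde x_2-a_1\|<\|\tilde x_2-\tilde x_1\|<\|\tilde x_2-m_1\| .
\]
So there is $y_1\in(a_1,m_1)$ with $\|\tilde x_2-y_1\|=\|\tilde x_2-\tilde x_1\|$. By Pythagoras' theorem, $\|y_1-a_1\|\to\alpha_1$, that is, $y_1\to x_1$. Define $y_2$ symmetrically, and put
\[
p_i=\frac{\tilde x_i+y_i}2,\qquad\nu_i=\frac{\tilde x_i-y_i}{\|\tilde x_i-y_i\|},\qquad W=\{w\mid\ip{w-p_i}{\nu_i}\le0,\ i=1,2\}.
\]

The vector $\tilde x_1-y_1=(\tilde x_1-m_1)+(m_1-y_1)$ is a positive combination of $\tilde f$ and $u_1$. It is orthogonal to $\tilde x_2-p_1$, which tends to $Lf$. By \eqref{eq:sigma}, $\nu_1$ therefore tends to a positive multiple of $g_1\coloneqq u_1+\sigma_1f$. Similarly, $\nu_2$ tends to a positive multiple of $g_2\coloneqq u_2-\sigma_2f$. Both $g_i$ are orthogonal to $f$, and
\[
\ip{g_1}{g_2}=\ip{u_1}{g_2}=c+\sigma_1\sigma_2>0,\qquad\ip{u_1}{g_1}=1-\sigma_1^2>0 .
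\]
Thus $\ip{a_1-x_i}{g_i}=-\alpha_1\ip{u_1}{g_i}<0$ for $i=1,2$, and so $a_1\in S\cap\inte W$ for small $\varepsilon$. For small $\varepsilon$ we also have
\[
\ip{p_2-p_1}{\nu_1}=\ip{p_2-\tilde x_2}{\nu_1}=-\|\tilde x_2-p_2\|\,\ip{\nu_2}{\nu_1}<0 ,
\]
and symmetrically $\ip{p_1-p_2}{\nu_2}<0$.

It follows that $p_1,p_2\in W$, so $P_W(\tilde x_i)=p_i$ and $R_W(\tilde x_i)=y_i$. Moreover $P_S(y_i)=a_i$. The point $\tilde x_2$ lies in $H_W(\tilde x_1)\cap H_S(y_1)$, and also in
\[
\aff\{\tilde x_1,y_1,R_S(y_1)\}=m_1+\spn\{\tilde f,u_1\}.
\]
Hence $C_T(\tilde x_1)=\tilde x_2$, and by symmetry $C_T(\tilde x_2)=\tilde x_1$.
\end{proof}

\subsection{Reflecting in the wedge second}

\begin{proposition}\label{prop:first}
If $S$ is not a slab, there is a wedge $W$ with $S\cap\inte W\ne\varnothing$ such that CRM for $(S,W)$ has a two-cycle.
\end{proposition}
\begin{proof}
\textit{Case 1: $S$ is not blunt.} Choose orthonormal coordinates with $0\in S$ and $e_1,e_2\in N_S(0)$, and let
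\[
W=\{w\mid w_2\le2w_1+1,\ w_1\le2w_2+1\}.
\]
Then $0\in\inte W$, $R_S(e_1)=-e_1$ and $P_W(-e_1)=-\frac35e_1-\frac15e_2$. Hence $E(e_1)=\{w\mid w_1=0,\ w_2=1\}$ and $C_T(e_1)=e_2$. By symmetry, $C_T(e_2)=e_1$.

\textit{Case 2: $S$ is blunt.} We first note that $\inte S\ne\varnothing$. Otherwise $S$ is a proper subset of a hyperplane. Projecting onto $S$ a point of that hyperplane outside $S$ then gives a normal vector orthogonal to the normal of the hyperplane, contrary to bluntness.

So no normal cone of $S$ contains an antipodal pair. By convexity and bluntness, any two nonzero vectors in one normal cone have positive inner product. Consequently,
\begin{equation}\label{eq:inward}
\text{for every unit }u\in N_S(a)\text{ there is }t>0\text{ with }a-tu\in\inte S .
\end{equation}
Indeed, a hyperplane separating the ray $\{a-tu\mid t\geq 0\}$ from $\inte S$ would give a nonzero $v\in N_S(a)$ with $\ip vu\le0$.

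Next we find a conjugate pair whose reflections $y_i\coloneqq R_S(x_i)=a_i-\alpha_iu_i$ satisfy
\begin{equation}\label{eq:kappa}
y_1\in\inte S\qquad\text{and}\qquad\kappa_i\coloneqq(1-2\sigma_i^2)c-\sigma_1\sigma_2\ne0\quad(i=1,2).
\end{equation}
\begin{itemize}
\item If $S$ is not a translate of a cone, use the sequence of Lemma~\ref{lem:noncone}, and take $t$ from \eqref{eq:inward}. Eventually $a_1-tu_1\in\inte S$ and $\alpha_1<t$, so $y_1\in\inte S$. Also $\sigma_1+\sigma_2=\ip{u_2-u_1}f\to0$, so $\kappa_i\to1$.

\item Otherwise, translate $S$ to a cone. Bluntness excludes (i) and (ii) of Lemma~\ref{lem:cone}, so there is a conjugate pair. For every unit $v\in S^\ominus=N_S(0)$ we have $\ip{y_1}v\le-\alpha_1\ip{u_1}v<0$, and hence $y_1\in\inte S$. Since $H_S(x_i)=u_i^\perp$, the pair $x_1,tx_2$ is conjugate for every $t>0$. For this pair, $L^2\kappa_1$ and $L^2\kappa_2$ equal
\[
c\|x_1-tx_2\|^2-2c\alpha_1^2-t\alpha_1\alpha_2\quad\text{and}\quad c\|x_1-tx_2\|^2-2ct^2\alpha_2^2-t\alpha_1\alpha_2 .
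\]
The first polynomial in $t$ has a nonzero quadratic term, and the second has a nonzero constant term. So \eqref{eq:kappa} holds for all but finitely many $t>0$.
\end{itemize}

Fix a pair satisfying \eqref{eq:kappa}, and let
\[
n_1=\kappa_1\big((1-2\sigma_1^2)u_1-\sigma_1f\big),\qquad n_2=\kappa_2\big((1-2\sigma_2^2)u_2+\sigma_2f\big).
\]
We have $y_1-x_2=-L(f+2\sigma_1u_1)$, $y_2-x_1=L(f-2\sigma_2u_2)$ and $y_i-x_i=-2\alpha_iu_i$. With \eqref{eq:sigma}, this gives
\begin{align*}
\ip{y_1-x_2}{n_1}&=0,&\ip{y_2-x_2}{n_1}&=-2\alpha_2\kappa_1^2<0,\\
\ip{y_2-x_1}{n_2}&=0,&\ip{y_1-x_1}{n_2}&=-2\alpha_1\kappa_2^2<0 .
\end{align*}
For small $\varepsilon>0$, put $\nu_1=n_1+\varepsilon(y_1-x_2)$, $\nu_2=n_2+\varepsilon(y_2-x_1)$ and
\[
W=\{w\mid\ip{w-x_2}{\nu_1}\le0,\ \ip{w-x_1}{\nu_2}\le0\}.
\]
The point $y_i$ violates the $i$th constraint. Its projection $q_i$ onto the $i$th hyperplane tends to $y_i$ as $\varepsilon\to0$, so for small $\varepsilon$ it satisfies the other constraint strictly. Hence $P_W(y_i)=q_i$, and $x_2\in H_S(x_1)\cap H_W(y_1)$.

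The vector $\nu_1$ lies in $\spn\{u_1,f\}$ and, for small $\varepsilon$, is not parallel to $u_1$. So $\aff\{x_1,y_1,R_W(y_1)\}=x_1+\spn\{u_1,f\}$, which contains $x_2$. Therefore $C_T(x_1)=x_2$, and likewise $C_T(x_2)=x_1$. Finally, $q_1\in\inte S$ for small $\varepsilon$, so $q_1-\delta\nu_1\in S\cap\inte W$ for small $\delta>0$.
\end{proof}

\subsection{The characterization of slabs}

We collect these results in the second main theorem.

\begin{theorem}\label{thm:main}
For a nonempty closed convex set $S\subseteq\R^n$, the following are equivalent:
\begin{enumerate}[(i)]
\item $S$ is a slab;
\item for every closed convex $B$ meeting $S$, every infinite CRM sequence for $(S,B)$ converges to a point of $S\cap B$;
\item for every closed convex $A$ meeting $S$, every infinite CRM sequence for $(A,S)$ converges to a point of $A\cap S$.
\end{enumerate}
If $S$ is not a slab, then (ii) and (iii) each fail through a two-cycle, the other set being a wedge whose interior meets $S$. If $n=2$ and $S$ is polyhedral, the equivalence also holds with $A,B$ restricted to polyhedral sets and convergence replaced by finite convergence.
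\end{theorem}
\begin{proof}
If $S$ is a slab, apply Propositions~\ref{prop:slabB} and~\ref{prop:slabA} and Corollary~\ref{cor:finite}. Otherwise apply Propositions~\ref{prop:second} and~\ref{prop:first}.
\end{proof}

The statement of \cite[Theorem 9]{Liao} also fails if it is read as a statement about the product-space method. Take two lines $A,B\subseteq\R^2$ through $0$ at an angle $\theta\in(0,\pi/2)$. The operator $Q=2\Id-P_A-P_B$ has distinct positive eigenvalues $\lambda_\pm=1\pm\cos\theta$. By \cite[Lemma 3]{BCS2021}, that method replaces $x$ by its projection onto $(Qx)^\perp$. In an orthonormal eigenbasis, a point $(s,t)$ with $st\ne0$ is sent to a nonzero multiple of $(\lambda_-t,-\lambda_+s)$. So the origin is never reached.

Our last example shows that Theorem~\ref{thm:Liao} does not survive arbitrarily small translations of the cones. It resembles the two-cycle of Newton's method for $s\mapsto1+|s|$; the connection between CRM and Newton's method is developed in \cite{DHL}.

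\begin{example}\label{ex:translate}
For $\varepsilon\ge0$, let
\[
A^\varepsilon=\{(s,t)\mid4t\ge\varepsilon+|s|\},\qquad B^\varepsilon=\{(s,t)\mid t\ge\varepsilon+|s|\}\subseteq A^\varepsilon .
\]
These are translates of the proper polyhedral cones $A^0,B^0$. For every $\varepsilon\in(0,1]$, the points $(\pm\varepsilon,0)$ form a two-cycle for $(A^\varepsilon,B^\varepsilon)$. The cycle is reached in one step from an unbounded open set that contains both of its points and the point $(-1,0)$.
\end{example}
\begin{proof}
We have $A^\varepsilon=\varepsilon V_\varphi$ and $B^\varepsilon=\varepsilon V_{\pi/4}$, where $\tan\varphi=1/4$. Since $\tan3\varphi=47/52$, we have $3\varphi<\pi/4$. With $\omega$ as in the proof of Lemma~\ref{lem:planar}, let
\[
O=\{(\varepsilon,0)+r\omega(\theta)\mid r>1.7\varepsilon,\ |\theta|<\varphi\}.
\]
This open set contains $(-\varepsilon,0)$ and $(-1,0)$.

A point $x\in O$ lies outside $A^\varepsilon$ and projects to the relative interior of its left edge, because $r\cos(\varphi-\theta)>r\cos2\varphi>1.5\varepsilon>\varepsilon/\cos\varphi$. Its reflection $(\varepsilon,0)+r\omega(2\varphi-\theta)$ lies outside $B^\varepsilon$, since $2\varphi-\theta<\pi/4$. It projects to the relative interior of the left edge of $B^\varepsilon$, because
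\[
r\cos(\pi/4-2\varphi+\theta)>r\cos(\pi/4-\varphi)=5r/\sqrt{34}>\sqrt2\,\varepsilon .
\]
The lines containing these two edges meet at $(\varepsilon,0)$, so $C_T(x)=(\varepsilon,0)$. By symmetry, the mirror image of $O$ is mapped to $(-\varepsilon,0)$.
\end{proof}

For $n\ge3$ and $\varepsilon\in(0,1]$, the sets $A^\varepsilon\times\R^{n-2}$ and $B^\varepsilon\times\R^{n-2}$ are counterexamples to \cite[Corollaries 10 and 11]{Liao}.

\end{document}
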